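# Almost-linear time scheduling of equal-length jobs with processing set restrictions on uniform parallel batch machines: integer piecewise polynomial costs, maximum cost and makespan

Claude

*Autonomous unpublished manuscript*

**Abstract**: We study $n$ equal-length jobs on $m$ uniform parallel batch machines with different capacities, each job being restricted to a given set of machines. For equal release times, we minimize total cost in almost-linear time when the costs are piecewise polynomials of fixed degree and the data, including the batch processing times, are polynomially bounded integers. This covers total weighted tardiness. We also obtain almost-linear time, without integrality assumptions, for maximum cost with equal release times and for makespan with unequal release times. For inclusive, nested, interval and tree-hierarchical processing sets, these three bounds become $(n+m)^{1+o(1)}$, provided in the first case that each cost has a bounded number of pieces. The algorithms behind these bounds are exact and deterministic.

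## 1. Introduction

An instance consists of jobs $\mathcal J=\{1,\dots,n\}$, all of length $p>0$, and machines $M_1,\dots,M_m$. Job $j$ has a *release time* $r_j\ge0$, a *due date* $d_j$ and a nonempty *processing set* $\mathcal M_j$ of eligible machines. Machine $M_i$ has *speed* $v_i$ and *capacity* $K_i$. It runs one batch of at most $K_i$ released jobs at a time, without interruption, and each batch takes time $\tau_i=p/v_i$. The completion time $C_j$ of a job is that of its batch, and its tardiness is $T_j=\max\{C_j-d_j,0\}$.

Each job has a non-decreasing cost function $f_j:[0,\infty)\to[0,\infty)$. The objectives are $\sum f_j(T_j)$, $\max f_j(T_j)$ and the makespan $C_{\max}$. We write $F_j(t)=f_j(\max\{t-d_j,0\})$ for the cost of completing $j$ at time $t$. Li [1] solved the following three problems:

- **Sum**: $Q\,|\,p_j=p,d_j,\mathcal M_j,p\text{-batch},K_i\,|\sum f_j(T_j)$, in time $O(n^3m+n^2m\log(mn))$;
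- **Max**: $Q\,|\,p_j=p,d_j,\mathcal M_j,p\text{-batch},K_i\,|\max f_j(T_j)$, in time $O(n^{5/2}m^{3/2}\log(mn))$;
- **Makespan**: $Q\,|\,r_j,p_j=p,\mathcal M_j,p\text{-batch},K_i\,|\,C_{\max}$, in time $O(n^{5/2}m^{3/2}\log(mn))$.

Our main result concerns Sum under the following assumption, in which $\delta$ is any fixed integer.

**(P)** The numbers $\tau_i$ and $d_j$ are integers. On the nonnegative integers, $f_j$ consists of $q_j$ pieces, each an interval carrying a polynomial of degree at most $\delta$ with integer coefficients. The $\tau_i$, the $d_j$, the breakpoints and the coefficients have absolute value at most $A$, where $A\ge2$.

With integer data, the objectives $\sum w_jC_j$, $\sum w_jT_j$, $\sum w_jT_j^2$ and the weighted number of tardy jobs all satisfy (P) with $q_j\le2$.

We call the processing sets *structured* in three cases:

- they are *intervals* of machine indices, given by their endpoints;
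- they are *nested*, meaning that any two are disjoint or comparable, and are given by their inclusion forest (*inclusive* sets, any two of which are comparable, are a special case);
- they are *tree-hierarchical*, meaning that they are paths to the root of a given tree on the machines, and each is given by its first node.

Put $E=\sum_j|\mathcal M_j|$, and define two measures of input size:

| Processing sets | $N$ | $N_0$ |
|---|---|---|
| arbitrary, given as lists | $m+\sum_j q_j\lvert\mathcal M_j\rvert$ | $m+E$ |
| structured | $m+\sum_j q_j$ | $m+n$ |

As in [1], an arithmetic operation, a comparison or an evaluation of $f_j$ takes unit time.

Section 2 discusses earlier work. In Section 3 we solve Sum under (P) in time $N^{1+o(1)}\log^{O(1)}A$ (Theorem 1). We show that some assumption on the costs is needed, since costs accessible only by evaluation require $\Omega(n^2)$ time deterministically (Theorem 2). We then solve Max, for arbitrary speeds and costs, in time $N_0^{1+o(1)}$ (Theorem 3). Section 4 gives the same bound for Makespan (Theorem 4). It also treats total cost under (P) with integer release times when all $\tau_i=1$ (Theorem 5). Section 5 lists open questions.

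Integrality of the $\tau_i$ is a real restriction. Integer speeds can be accommodated by rescaling time, but $A$ then involves their least common multiple. Corollary 1 avoids this dependence at the price of an additive error $\varepsilon$, with running time polylogarithmic in $1/\varepsilon$.

## 2. Literature Review

The closest work is Li [1], who matches jobs to positions in batches using an explicit graph with $O(n^2m)$ edges. That paper extends results for $K_i=1$ by Brucker, Jurisch and Krämer [2], C.-L. Li [3], and Lee, Leung and Pinedo [4]. The paper [2] also solves $P\,|\,r_j,p_j=1,\mathcal M_j\,|\sum w_jT_j$ in time $O(n^2m(n+\log m))$.

For makespan with release times, $K_i=1$, and inclusive or tree-hierarchical sets, Li and Li [5] obtained $O(mn^2\log m)$ on uniform machines. On identical machines, Li and Lee [6] obtained $O(mn\log n)$ for trees, and a near-linear bound for inclusive sets, which we do not improve. Later work on uniform batch machines [7, 8] concerns jobs of different sizes.

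Fakcharoenphol, Laekhanukit and Nanongkai [9] solved weighted semi-matching in time $O((n+m)E\log(n+m))$. That problem includes our objective $\sum w_jC_j$ when $K_i=1$, and their algorithm already uses lower envelopes of the linear costs on a machine. For geometric matching, Sharathkumar and Agarwal [10] implemented cost scaling with roughly $n^{3/2}$ weighted nearest-neighbor operations.

Minimum-cost flow with polynomially bounded integer data can now be solved in almost-linear time [11], and deterministically so [12]. On the graph of [1] this gives $(n^2m)^{1+o(1)}$. The standard device of keeping only the $n$ cheapest edges of each job (compare the edge reduction mentioned in [9]) improves this to $O(E)+n^{2+o(1)}$. We record this consequence of known tools in Theorem 2, as the benchmark for Theorem 1. We know of no earlier almost-linear bound even for $1\,|\,p_j=1\,|\sum w_jT_j$. For Max and Makespan with listed processing sets, almost-linear time can also be derived from [12] by standard means. The main new content of Theorems 3 and 4 is therefore the bound $(n+m)^{1+o(1)}$ for structured sets.

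Several of our ingredients have precedents. Repeatedly solving a coarse problem on reduced costs is the principle of cost scaling [13]. Improving approximate dual solutions obtained on sparse graphs is known for undirected transshipment; see Zuzic [14]. The network of Lemma 3 combines a kinetic tournament [15] with path copying [16], and is analyzed through Davenport–Schinzel sequences [17]. Lemma 5 is a form of the substitutes property of assignments [18]. For Max we use parametric search [19] and weighted-median search in sorted lists [20].

## 3. Equal release times

We first develop a matching algorithm that does not list the edges of its graph. We then show that it needs only $O(n+m)$ batch positions at a time.

We use two published results.

**Fact 1** ([12, Theorem 1.1]). *In a network with $a$ arcs, integer demands and capacities bounded by $A_1\ge2$, and integer costs bounded by $A_2\ge2$ (all in absolute value), an integral minimum-cost flow can be computed deterministically in time $a^{1+o(1)}\log A_1\log A_2$.*

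**Fact 2** (see [17], which gives sharper bounds). *Fix $k$. A sequence on $q$ symbols with no equal adjacent terms, and no alternating subsequence $P,Q,P,Q,\dots$ of length $k$ with $P\ne Q$, has length $O(q\log 2q)$.*

### 3.1. Matching with piecewise polynomial costs

Let $Z\ge2$ be an integer and $D=\{0,\dots,Z\}$. A *block instance* has disjoint vertex sets $X,Y$ with $|X|\le|Y|$, a coordinate $t_y\in D$ for each $y\in Y$, and a list of blocks.

A block $B$ consists of nonempty sets $X_B\subseteq X$ and $Y_B\subseteq Y$, and a function $g_{B,x}$ on $D$ for each $x\in X_B$. These functions are piecewise polynomials of degree at most $\delta$, with integer coefficients of absolute value at most $Z$. The block represents all the edges
$$e=(B,x,y),\quad x\in X_B,\ y\in Y_B,\qquad\text{with cost } c(e)=g_{B,x}(t_y).$$
We assume that all edge costs are nonnegative and that some matching saturates $X$. The goal is a cheapest such matching.

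The *size* $S$ is the sum of $|Y|$, all the $|Y_B|$, and the numbers of pieces of all the functions. Put $L=\log_2(SZ)$. We may assume $|X|=|Y|$: add dummy vertices to $X$, joined to all of $Y$ by one block of zero functions. This at most triples the size.

**Lemma 1.** *Let $H$ be an acyclic uncapacitated network with $a$ arcs, no isolated vertices, and integer lengths $\ell$ in $[0,\Gamma]$, where $\Gamma\ge2$. Give it unit supplies at $X$ and unit demands at $Y$, and assume that a feasible flow exists. In time $a^{1+o(1)}\log\Gamma$ one can find an integral optimal flow, of cost $\varphi$, and integer potentials $\pi$ with $|\pi|\le2a\Gamma$ such that*
$$\pi(\beta)-\pi(\alpha)\le\ell(\alpha,\beta)\ \text{ for every arc }(\alpha,\beta),\qquad \sum_{y\in Y}\pi(y)-\sum_{x\in X}\pi(x)=\varphi. \tag{1}$$

*Proof.* Since $H$ is acyclic, capacities $|X|+1$ do not restrict the flow, and Fact 1 gives an optimal flow. Its residual network has no negative cycle. Add a vertex $o$ with an arc of length zero to every vertex, and let $\pi$ be the distance from $o$ in this residual network. Then $|\pi|\le2a\Gamma$. The inequality in (1) holds on all arcs, with equality on those carrying flow. Summing these equalities, weighted by the flow, gives the equation in (1).

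To compute $\pi$, apply Fact 1 again, sending one unit from $o$ to every other vertex, with capacities $2a$. Any such flow has cost $\sum_\alpha\pi(\alpha)$ plus a flow-weighted sum of the nonnegative numbers $\ell(\alpha,\beta)+\pi(\alpha)-\pi(\beta)$. A shortest-path tree attains $\sum_\alpha\pi(\alpha)$, so an optimal flow uses only arcs for which this number is zero. Every vertex is reachable from $o$ along arcs carrying flow. A search along those arcs therefore determines $\pi$. □

**Lemma 2.** *(a) Given a polynomial of degree at most $\delta$, an interval of $D$ can be split in time $O(L)$ into $O(1)$ intervals on which the polynomial is monotone.*

*(b) Consider an ordered family of piecewise polynomial functions on $D$, with degree at most $\delta$, integer coefficients and $q$ pieces in total. Label each $t\in D$ by the piece attaining the minimum, breaking ties in favor of the earlier function. There are $O(q\log2q)$ maximal intervals of constant label.*

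*Proof.* (a) Use induction on the degree, constants being trivial. For a polynomial $P$, split the interval into parts on which $P(t+1)-P(t)$ is monotone. Split each part once more, by binary search, according to whether this difference is negative. On each resulting interval, $P$ is monotone.

(b) Two pieces of the same function have disjoint domains, so they cannot form a pattern $P,Q,P$. Suppose that pieces $P,Q$ of different functions alternate as labels at $t_1<\dots<t_k$, with $P$ belonging to the earlier function. The points $t_2,\dots,t_{k-1}$ lie in both domains. Among them, $P-Q\le0$ where the label is $P$, and $P-Q\ge1$ where it is $Q$. Thus the nonzero polynomial $P-Q-\frac12$ has at least $k-3$ roots, and $k\le\delta+3$. Now apply Fact 2. □

The next lemma is the central construction. It approximates all reduced costs within a factor of two, up to a cap, by a network of nearly linear size.

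**Lemma 3.** *Let $u_x$ and $z_y$ be integers such that*
$$s(e):=c(e)-u_x-z_y\ge0\quad\text{for every edge }e=(B,x,y).$$
*Let $\Gamma\ge2$ be a power of two with $\log\Gamma=O(L)$. In time $O(SL^4)$ one can build an acyclic network $H$ with $O(SL^4)$ arcs and integer lengths in $[0,\Gamma]$ that has the following properties. No arc enters $X$ or leaves $Y$. The paths from $x\in X$ to $y\in Y$ correspond bijectively to the edges between $x$ and $y$. The length $\ell(e)$ of the path of $e$ satisfies*
$$\tfrac12\min\{s(e),\Gamma\}\le\ell(e)\le s(e). \tag{2}$$

*Proof.* Put $\rho(0)=0$. For a positive integer $k$, let $\rho(k)$ be the largest power of two not exceeding $\min\{k,\Gamma\}$. The function $\rho$ is non-decreasing, takes $O(L)$ values, and satisfies $\frac12\min\{k,\Gamma\}\le\rho(k)\le k$.

*Construction.* We build one network for each block $B$. These networks share only vertices of $X\cup Y$. Take a balanced binary tree with leaf set $X_B$ and root $\omega$. For each node $\alpha$, define
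$$\Lambda_\alpha(t)=\min\{g_{B,x}(t)-u_x:\ x\text{ is a leaf in the subtree of }\alpha\}.$$
If $\alpha$ has parent $\beta$, put $\gamma_\alpha=\Lambda_\alpha-\Lambda_\beta\ge0$.

Each node receives a partition of $D$ into intervals. For a leaf $x$, let $\Pi_x=\{D\}$. For a node $\beta$ with children $\alpha,\alpha'$, let $\Pi_\beta$ be the common refinement of $\Pi_\alpha$ and $\Pi_{\alpha'}$, cut further wherever $\rho(\gamma_\alpha(t))$ or $\rho(\gamma_{\alpha'}(t))$ changes.

Create a vertex $(\beta,I)$ for each node $\beta$ and each $I\in\Pi_\beta$. There are three kinds of arcs.

1. Each $x\in X_B$ has an arc of length $0$ to $(x,D)$.
2. For each $(\beta,I)$ and each child $\alpha$ of $\beta$, let $I'\in\Pi_\alpha$ be the interval containing $I$. There is an arc from $(\alpha,I')$ to $(\beta,I)$, whose length is the constant value of $\rho(\gamma_\alpha)$ on $I$.
3. For each $y\in Y_B$, let $I\in\Pi_\omega$ contain $t_y$. There is an arc from $(\omega,I)$ to $y$ of length $\rho(\Lambda_\omega(t_y)-z_y)$.

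The last length is well defined, because $\Lambda_\omega(t_y)-z_y=\min_{x\in X_B}s(B,x,y)\ge0$.

*Paths.* Trace a path backwards from $y$ into the network of $B$. Its first step is forced. At each internal tree node there is exactly one continuation for each child. Hence exactly one path leads back to each $x\in X_B$, and all its intervals contain $t_y$. Its length is obtained by applying $\rho$ to each term of the telescoping sum
$$s(B,x,y)=\sum_{\alpha}\gamma_\alpha(t_y)+\bigl(\Lambda_\omega(t_y)-z_y\bigr),$$
where $\alpha$ runs over the nodes other than $\omega$ on the tree path from $x$ to $\omega$. All terms are nonnegative. Since $\sum_i\min\{k_i,\Gamma\}\ge\min\{\sum_ik_i,\Gamma\}$ for nonnegative $k_i$, we obtain (2).

*Size and time.* Let $q(\beta)$ be the total number of pieces at the leaves below $\beta$. By Lemma 2(b), $\Lambda_\beta$ is described by a sorted list of $O(q(\beta)L)$ labeled intervals. We compute these lists from the leaves upwards.

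At a node $\beta$, overlay the lists of its children $\alpha,\alpha'$. On each of the $O(q(\beta)L)$ resulting intervals, $\Lambda_\alpha-\Lambda_{\alpha'}$ is a single polynomial. Split the interval into monotone parts by Lemma 2(a). One binary search in each part determines where each child attains the minimum. Merging adjacent intervals with equal labels gives the list for $\beta$.

On each part, both $\gamma_\alpha=\max\{\Lambda_\alpha-\Lambda_{\alpha'},0\}$ and $\gamma_{\alpha'}$ are monotone. Their rounded values therefore change $O(L)$ times there, and each change is found by binary search. So $\beta$ introduces $O(q(\beta)L^2)$ cuts, in time $O(q(\beta)L^3)$.

The partition $\Pi_\beta$ is formed by the cuts introduced in the subtree of $\beta$. This subtree has $O(L)$ levels, and on each level the values $q(\cdot)$ sum to at most $q(\beta)$. Hence $|\Pi_\beta|=O(q(\beta)L^3)$. Summing over the tree gives $\sum_\beta|\Pi_\beta|=O(q(\omega)L^4)$. The partitions and the arcs of the second kind are obtained by merging sorted lists, and each arc of the third kind takes $O(L)$ time. Summing over the blocks completes the proof. □

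The following procedure turns this approximation into an exact solution.

**Match:**

Step 1. Set all $u_x$ and $z_y$ to zero. Let $\Gamma$ be the least power of two exceeding $|Y|(\delta+1)Z^{\delta+1}$.

Step 2. Build $H$ by Lemma 3. Compute a flow, its cost $\varphi$ and potentials $\pi$ by Lemma 1.

Step 3. If $\varphi=0$, decompose the flow into paths and return the corresponding edges. Otherwise replace each $u_x$ by $u_x-\pi(x)$ and each $z_y$ by $z_y+\pi(y)$, and go to Step 2.

**Lemma 4.** *Match solves a block instance exactly in time $S^{1+o(1)}\log^{O(1)}Z$.*

*Proof.* Let $c^*$ be the optimal cost, and put $\Delta=c^*-\sum u_x-\sum z_y$. Every perfect matching $\mu$ satisfies $s(\mu)=c(\mu)-\sum u_x-\sum z_y$, so $\Delta=\min_\mu s(\mu)$. We maintain that all $s(e)\ge0$ and that $0\le\Delta<\Gamma$. This holds initially, as no edge costs more than $(\delta+1)Z^{\delta+1}$.

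Every perfect matching gives a flow in $H$, and every integral flow decomposes into the paths of a perfect matching. Thus $\varphi=\min_\mu\ell(\mu)$. By (2), $\frac12\min\{s(\mu),\Gamma\}\le\ell(\mu)\le s(\mu)$ for every $\mu$. Hence
$$\Delta/2\le\varphi\le\Delta. \tag{3}$$

If $\varphi=0$, then (2) shows that every returned edge has reduced cost zero, so the matching is optimal.

Otherwise, sum the inequalities (1) along the path of an edge $e=(B,x,y)$. This gives $\pi(y)-\pi(x)\le\ell(e)\le s(e)$, so the update keeps every reduced cost nonnegative. By the equation in (1), the update replaces $\Delta$ by $\Delta-\varphi$, which lies in $[0,\Delta/2]$ by (3). Since $\Delta$ is an integer, the procedure stops after $O(L)$ iterations.

Each iteration takes time $(SL^4)^{1+o(1)}L$. It changes each $u_x$ and $z_y$ by $O(SL^4\Gamma)$, so all numbers have $O(L)$ bits. □

### 3.2. Selecting the positions

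Give $M_i$ the *positions* $(i,h)$ for $1\le h\le3n$. Position $(i,h)$ belongs to batch $\lceil h/K_i\rceil$ and has *time* $\lceil h/K_i\rceil\tau_i$.

Placing the jobs in distinct positions on eligible machines defines a schedule in which each job completes at the time of its position. Conversely, in any schedule, the $h$-th job to finish on $M_i$ finishes no earlier than the time of $(i,h)$. It therefore suffices to consider such placements. We may even require $h\le E_i$, where $E_i$ is the number of jobs eligible for $M_i$.

Suppose that job $j$ pays $c_j(t)$ for an eligible position of time $t$, where $c_j$ is nonnegative and non-decreasing. Add $n$ *reserve* positions, available to every job at a cost $\Omega>0$. An *assignment into* a set $R$ of positions is an injection $\sigma:\mathcal J\to R$ that respects eligibility. It is *optimal* if it minimizes total cost among assignments into $R$.

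**Lemma 5.** *Let $R\subseteq R'$, and let $\sigma$ be an optimal assignment into $R$. Let $\sigma'$ be any optimal assignment into $R'$ that agrees with $\sigma$ on as many jobs as possible. Then $\sigma'$ uses no position of $R\setminus\sigma(\mathcal J)$.*

*Proof.* Suppose that $\sigma'(j_1)=y_0\in R\setminus\sigma(\mathcal J)$. For $k=1,2,\dots$, put $y_k=\sigma(j_k)$, and let $j_{k+1}$ be the job that $\sigma'$ places at $y_k$, if there is one. Both maps are injective and $y_0\notin\sigma(\mathcal J)$. So no position repeats, and the sequence ends at some $y_l$ unused by $\sigma'$. All of $y_0,\dots,y_l$ lie in $R$.

Exchange the values of $\sigma$ and $\sigma'$ on $j_1,\dots,j_l$. This gives an assignment into $R$ and an assignment into $R'$ with unchanged combined cost, so both are optimal. The second agrees with $\sigma$ on more jobs than $\sigma'$ does, a contradiction. □

**GrowPositions:**

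Step 1. Let $R$ be the set of reserve positions, and let $\sigma$ be any assignment into $R$. Declare all machines *open*.

Step 2. Let $b$ be the number of open machines. If $b=0$, return $\sigma$. Otherwise add to $R$ the next $\lceil2n/b\rceil$ positions of each open machine. Let $W$ consist of these new positions and $\sigma(\mathcal J)$.

Step 3. Replace $\sigma$ by an optimal assignment into $W$. Close every machine that has a position in $R\setminus\sigma(\mathcal J)$, and go to Step 2.

**Lemma 6.** *GrowPositions returns an optimal assignment into the set of all positions. Step 3 is executed at most $1+\log_2m$ times, always with $|W|\le3n+m$.*

*Proof.* At the start of Step 2, all positions in $R$ of an open machine are occupied. There are at most $n$ of them, so the requested new positions exist. Also $|W|\le n+b\lceil2n/b\rceil\le3n+m$. A machine that stays open holds at least $2n/b$ jobs, so at most $b/2$ machines stay open. This bounds the number of iterations.

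The assignment $\sigma$ is optimal into $R$ after Step 1. By Lemma 5, after each enlargement of $R$, some optimal assignment into $R$ lies within $W$. So $\sigma$ is again optimal into $R$ after Step 3.

A position of $R$ left unused by Step 3 never enters $W$ again. At termination, therefore, every machine $M_i$ has a position $y_i\in R\setminus\sigma(\mathcal J)$. Let $R'$ be the set of all positions, and take $\sigma'$ as in Lemma 5. It uses no $y_i$.

Suppose that $\sigma'$ places a job outside $R$, on machine $M_i$. The positions of $M_i$ in $R$ form an initial segment, so moving the job to $y_i$ does not increase the cost. The move also leaves the number of agreements with $\sigma$ unchanged. The resulting assignment contradicts Lemma 5. Hence $\sigma'$ lies within $R$, and $\sigma$ costs no more than $\sigma'$. □

To express Step 3 as a block instance, we write each processing set as a union of *groups* of machines.

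- For arbitrary sets, the groups are the single machines.
- For interval sets, the groups are the dyadic intervals of machine indices. Each machine lies in $O(\log2m)$ groups, and each processing set is a union of $O(\log2m)$ groups.
- Nested sets become intervals when the machines are numbered by a depth-first traversal of the inclusion forest.
- For tree-hierarchical sets, number the machines consecutively along the paths of a heavy-path decomposition [21]. A path to the root meets $O(\log2m)$ heavy paths, each in an interval. It is therefore a union of $O(\log^22m)$ dyadic intervals.

Each group gives a block joining the jobs that use the group to the positions of $W$ on its machines. One further block joins all jobs to the reserve positions in $W$, with constant cost $\Omega$. Reserve positions have coordinate $0$, and blocks with an empty side are omitted. The previous $\sigma$ is a matching that saturates the jobs. If job $j$ has $O(q_j)$ pieces, the size of this instance is
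$$S=O(N\log^22m), \tag{4}$$
and it can be written down within the same time bound. If every job has $O(1)$ pieces, (4) holds with $N_0$ in place of $N$.

### 3.3. The min-sum objective

Assume (P). On the nonnegative integers, $F_j$ has at most $q_j+1$ pieces, with integer coefficients bounded by $A^{O(1)}$. Run GrowPositions with $c_j=F_j$ and
$$\Omega=1+\sum_jF_j(3n\max_i\tau_i).$$
An assignment without reserve positions exists and costs less than $\Omega$. The result is therefore an optimal schedule. In Step 3, use the times of the positions as coordinates, so that $Z=(nA)^{O(1)}$ suffices. Lemmas 4 and 6, together with (4), prove our main result.

**Theorem 1.** *Under assumption (P), $Q\,|\,p_j=p,d_j,\mathcal M_j,p\text{-batch},K_i\,|\sum f_j(T_j)$ can be solved exactly and deterministically in time $N^{1+o(1)}\log^{O(1)}A$. In particular, if $q_j=O(1)$ and $A$ is polynomially bounded, the time is $(m+E)^{1+o(1)}$ for arbitrary processing sets and $(n+m)^{1+o(1)}$ for structured ones.*

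For rational data, a common denominator can be avoided if a small error is allowed.

**Corollary 1.** *Let each $f_j$ be piecewise polynomial on $[0,\infty)$, with $q_j$ pieces of degree at most $\delta$. Let the $\tau_i$, the $d_j$, the breakpoints and the coefficients be rationals with numerators and denominators bounded by $A$. For $0<\varepsilon<1$, Sum can be solved within additive error $\varepsilon$ in time $(m+\sum_jq_j|\mathcal M_j|)^{1+o(1)}\log^{O(1)}(A/\varepsilon)$.*

*Proof.* Use one block for each machine with $E_i>0$, containing its first $E_i$ positions. Take the batch number $k\le n$ as the coordinate. The function $k\mapsto F_j(k\tau_i)$ is piecewise polynomial. Multiply its coefficients by $\kappa=\lceil(\delta+1)n^{\delta+1}/\varepsilon\rceil$ and round them up. Rounding adds between $0$ and $(\delta+1)n^\delta$ to each edge cost, and so at most $\varepsilon\kappa$ to the cost of any assignment. Apply Lemma 4. □

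The next theorem describes the situation when the costs can only be evaluated.

**Theorem 2.** *For arbitrary speeds and non-decreasing $f_j$ given by evaluation, Sum can be solved in time $O(E+n^3)$. If the values of the $f_j$ are integers at most $A$, it can be solved in time $O(E)+n^{2+o(1)}\log A$. Every deterministic exact algorithm needs at least $n(n-1)$ evaluations in the worst case, even if $m=K_1=1$.*

*Proof.* Keep for each job only $n$ earliest eligible positions. A job placed elsewhere can move to one of these at no extra cost, since the other jobs occupy at most $n-1$ of them. To find them, select the $\min\{n,|\mathcal M_j|\}$ fastest eligible machines in linear time and merge their positions with a heap. This takes total time $O(E+n^2\log n)$ and leaves $n^2$ edges.

Fact 1 now gives the second bound. For the first, use $n$ shortest augmenting paths. When the free positions are merged into one sink, each search involves $O(n)$ vertices and $O(n^2)$ arcs. Dijkstra's algorithm with potentials performs it in time $O(n^2)$.

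For the lower bound, take $\tau_1=1$, $d_j=0$ and $f_j(t)=2\lfloor t\rfloor$. The optimum is $n(n+1)$. Suppose that an algorithm returns completion times $C_j$ after fewer than $n(n-1)$ evaluations. Then there are a job $j$ and $k\in\{1,\dots,n\}\setminus\{\lfloor C_j\rfloor\}$ such that $f_j$ was never evaluated in $[k,k+1)$. Decrease $f_j$ by one on that interval. It remains nonnegative and non-decreasing. The algorithm returns the same schedule at the same cost, but the optimum has decreased. □

### 3.4. The min-max objective

The speeds and the non-decreasing functions $f_j$ are now arbitrary. Let $OPT$ be the optimal value of Max.

For a number $\lambda$, let **Test**$(\lambda)$ run GrowPositions with $\Omega=1$, where $c_j(t)=0$ if $F_j(t)<\lambda$ and $c_j(t)=1$ otherwise. The result has cost zero exactly when $OPT<\lambda$.

In Step 3, sort the non-reserve positions of $W$ by time, and use their ranks as coordinates. As a function of rank, each job's cost has at most two constant pieces, found by binary search. Thus $Z=O(n+m)$. By Lemmas 4 and 6 and by (4), Test takes time $N_0^{1+o(1)}$.

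To obtain an optimal schedule, run GrowPositions in the same way, but with $c_j(t)=0$ exactly when $F_j(t)\le OPT$. An assignment of cost zero exists, so the result is an optimal schedule for Max. Although $OPT$ is unknown, Step 3 only needs to know which entries are at most $OPT$ in the $n$ sorted lists
$$F_j(t_1)\le F_j(t_2)\le\cdots\qquad(j\in\mathcal J),$$
where $t_1\le t_2\le\cdots$ are the times of the non-reserve positions in $W$. We determine this without writing the lists down.

In each list, maintain the interval of undecided entries. Take the middle entry of each nonempty interval, weighted by the length of that interval. Let $\lambda$ be a weighted median of these entries, and call Test$(\lambda)$.

- If $\lambda\le OPT$, consider the lists whose middle entry is at most $\lambda$. Their entries up to and including the middle are at most $OPT$.
- If $\lambda>OPT$, consider the lists whose middle entry is at least $\lambda$. Their entries from the middle onwards exceed $OPT$.

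In either case, at least a quarter of all undecided entries are decided, using one test and $O(n\log 2n)$ further time. There are at most $n(3n+m)$ entries. Hence $O(\log(n+m))$ tests suffice for one execution of Step 3, and $O(\log^2(n+m))$ tests suffice overall. This proves the following theorem.

**Theorem 3.** *For arbitrary speeds and non-decreasing $f_j$, $Q\,|\,p_j=p,d_j,\mathcal M_j,p\text{-batch},K_i\,|\max f_j(T_j)$ can be solved exactly and deterministically in time $(m+E)^{1+o(1)}$. For structured processing sets the time is $(n+m)^{1+o(1)}$.*

## 4. Unequal release times

Makespan reduces to Max by the usual reversal of time, which also underlies the right-justified schedules of [1, 4].

**Lemma 7.** *There is a schedule that respects the release times and has makespan at most $\lambda$ if and only if the instance without release times has a schedule with $\max_j(r_j+C_j)\le\lambda$.*

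*Proof.* Reflect the nonempty batches by $t\mapsto\lambda-t$. In a schedule of the first kind, job $j$ runs within $[r_j,\lambda]$. In one of the second kind, it runs within $[0,\lambda-r_j]$. The reflection exchanges these intervals and preserves all machine constraints. □

Apply Theorem 3 with $d_j=0$ and $f_j(t)=r_j+t$, and reflect the resulting schedule.

**Theorem 4.** *For arbitrary speeds and release times, $Q\,|\,r_j,p_j=p,\mathcal M_j,p\text{-batch},K_i\,|\,C_{\max}$ can be solved exactly and deterministically in time $(m+E)^{1+o(1)}$. For structured processing sets the time is $(n+m)^{1+o(1)}$.*

Finally, consider total cost when all $\tau_i=1$ and the release times are integers. Rounding all start times down preserves feasibility and increases no cost. We may therefore use positions $(i,h)$ for all $h\ge1$, with time $\lceil h/K_i\rceil$. An eligible job $j$ may occupy $(i,h)$ exactly when $h>K_ir_j$.

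For each machine separately, take all its eligible jobs in order of release time, and put each in the first unused position it may occupy. Let $W_i$ be the set of indices used. Then $|W_i|=E_i$, and all these sets can be computed in time $O(m+E\log2n)$.

**Lemma 8.** *Some optimal schedule uses only positions $(i,h)$ with $h\in W_i$.*

*Proof.* Choose an optimal schedule that minimizes the sum of its position indices, and suppose that it uses $(i,h)$. Let $k<h$ be the largest unused index below $h$ on $M_i$, or $0$ if there is none. None of the $h-k$ jobs at indices $k+1,\dots,h$ can move to index $k$, so each satisfies $k\le K_ir_j<h$. If $h\notin W_i$, the construction of $W_i$ would have placed all these jobs strictly between $k$ and $h$. There are only $h-k-1$ such indices, a contradiction. □

Use one block for each machine with $E_i>0$, with the positions given by $W_i$ and their times as coordinates. These times are at most $t^*=n+\max_jr_j$. Let job $j$ pay $F_j(t)$ for $t>r_j$, and the prohibitive constant $1+\sum_{j'}F_{j'}(t^*)$ for $t\le r_j$. This adds at most one piece. Lemma 4 does not require monotone costs, so it yields the last theorem.

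**Theorem 5.** *Under assumption (P), with integer release times at most $A$, $P\,|\,r_j,p_j=1,d_j,\mathcal M_j,p\text{-batch},K_i\,|\sum f_j(T_j)$ can be solved exactly and deterministically in time $(m+\sum_jq_j|\mathcal M_j|)^{1+o(1)}\log^{O(1)}A$.*

## 5. Conclusions

The maximum-cost and makespan problems of [1] can be solved in almost-linear time. So can the total-cost problem, when the costs are piecewise polynomials of fixed degree and the data are polynomially bounded integers. For structured processing sets, the algorithms do not even list the eligible job–machine pairs.

Two questions remain. The first is whether Theorem 1 has an exact version for arbitrary speeds whose running time does not depend on the size of the numbers. The second is whether structured processing sets admit simple near-linear algorithms that avoid a general minimum-cost flow solver.
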